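# Randomised globally optimal 2D-3D correspondence-free registration faster than branch-and-bound for well-spread features – Complexity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested Branch-and-Bound (BnB) algorithms of Brown, Windridge and Guillemaut [1] register $N$ image points to $M$ model points without correspondences, and reach any accuracy $\epsilon$ in finite time [2]. This report asks how much time is needed. The cost is their trimmed sum of angular residuals, divided by $N$, and distances from the camera region to the model are assumed to be bounded above and below. We give a randomised algorithm that finds, with high probability, a pose whose cost is within $\epsilon$ of the global minimum in time $\tilde O(N+M+B\epsilon^{-5})$. The quantity $B=O(1/\epsilon)$ depends only on the image points and $\epsilon$. It is constant for $\Theta(\epsilon^{-2})$ evenly spread points. It is polylogarithmic, with high probability, for $N\ge1/\epsilon$ independent points from a fixed bounded density. Nothing is assumed about noise, outliers or the shape of the model. In contrast, there are inputs with constant $B$ on which every BnB algorithm that bounds the residuals separately needs $\Omega(\epsilon^{-6})$ cells, however its inner accuracy is chosen. The saving comes from superimposing randomly rotated views of the model, so that one rotation search serves many camera centres. We first bound $B$ and prove the lower bound, then establish the optimality and complexity of the new algorithm.

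---

## 1. Problem statement

Let $X_1,\dots,X_N\in S^2$ be the bearing vectors of the image features and let $\mathcal Y\subset\mathbb R^3$ be a model of $M$ points. The camera centre ranges over a unit cube $\Omega_C$. Throughout, we assume that for a fixed $\gamma\in(0,1)$,

$$\gamma\le|Y-\mathbf C|\le1/\gamma\qquad(Y\in\mathcal Y,\ \mathbf C\in\Omega_C).\tag{1}$$

The *view* from $\mathbf C$ is the function $v_{\mathbf C}(x)=\min_{Y\in\mathcal Y}\angle(Y-\mathbf C,x)$, which is 1-Lipschitz on $S^2$. Given $k\le N$, the cost of a pose is

$$f(\mathsf R,\mathbf C)=\frac1N{\sum_i}^{*}v_{\mathbf C}(\mathsf RX_i),\tag{2}$$

where $\sum^*$ keeps the $k$ smallest terms. This is the point cost of [1, 2], divided by $N$ and with the rotation inverted. Its minimum is denoted by $f^*$. Rotations are written $\mathsf R(\mathbf r)$, with axis-angle vector $\mathbf r\in\Omega_R=[-\pi,\pi]^3$.

For $0<\epsilon<1$, let $L=2^J$ be the least power of two exceeding $c_0/\epsilon$, where $c_0$ is a sufficiently large absolute constant. With $P_\ell$ the Legendre polynomials, define the *coherence* $B$ of the features by

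$$b_\ell=\frac1{N^2}\sum_{i,i'}P_\ell(X_i\cdot X_{i'}),\qquad B=1+\max_{1\le\ell<4L}\ell\,b_\ell.\tag{3}$$

We count real arithmetic, elementary functions and uniform random numbers at unit cost. Constants may depend on $\gamma$, and $\tilde O$ hides powers of $\log(2NM/\epsilon)$.

Our main result (Theorem 3) is a randomised algorithm that minimises (2) to accuracy $\epsilon$ in time $\tilde O(N+M+B\epsilon^{-5})$. An $\epsilon$-net of poses has $\Theta(\epsilon^{-6})$ elements, so for small $B$ the algorithm finishes before these poses could even be listed. Theorem 1 shows that BnB with separately bounded residuals cannot match this.

**Earlier work.** The report [2] proves termination for three choices of inner accuracy, but gives no running time. For the related problem of inlier maximisation, there is a nested BnB algorithm [3], and voting on $n$ putative matches takes time $O(n\epsilon^{-4})$ or $\tilde O(n+\epsilon^{-7})$ [4]. Quasi-BnB [5] converges faster than BnB, but requires a cost that is smooth once correspondences are fixed. Moment matching [6] and frequency marching [7] have guarantees for other objectives, under assumptions on the outliers or on the basins of attraction. Fourier methods [8] correlate one view against all rotations in time $\tilde O(\epsilon^{-3})$, which over all centres again gives the exponent 6. We know of no earlier bound for (2) that is near-linear in $N+M$ and has an exponent below 6 for arbitrary models, even with well-spread features.

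The closest ideas come from template matching and sketching. Korman, Milam and Soatto [9] factor a space of planar transformations and hash the two factors. Valiant [10] adds up groups of vectors to find a correlated pair among nearly uncorrelated ones. We borrow buckets and medians from Count Sketch [11], and bitwise decoding from [12]. The mixing effect of high-dimensional representations is familiar from quasirandom groups [13]. Our contribution is to show that this mixing supplies the required decorrelation for *every* model, and to turn it into a global minimisation algorithm for the nonlinear cost (2).

## 2. Proof of the coherence bounds

The sphere and $SO(3)$ carry their invariant probability measures, and $\|\cdot\|$ denotes the $L^2$ norm. Let $\Phi_\ell(x)\in\mathbb R^{2\ell+1}$ be the vector of real orthonormal spherical harmonics of degree $\ell$. Then

$$\Phi_\ell(x)\cdot\Phi_\ell(y)=(2\ell+1)P_\ell(x\cdot y),\qquad\Phi_\ell(\mathsf Rx)=D_\ell(\mathsf R)\Phi_\ell(x),$$

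where $D_\ell$ is the orthogonal Wigner matrix. The vector $u_\ell=N^{-1}\sum_i\Phi_\ell(X_i)$ satisfies $|u_\ell|^2=(2\ell+1)b_\ell$. In particular, $0\le b_\ell\le1$ and $B\le4L$.

**Lemma 1 (coherence of well-spread features):**

*(a) If the features are pairwise at angle at least $s$, then $B=O(1+(L^2+s^{-2})/N)$.*

*(b) If they are independent with common density $\rho$, then $B=O(\|\rho\|^2+L\log(L/\delta)/N)$ with probability at least $1-\delta$.*

*(c) If they are pairwise at angle at least $\epsilon$, then $B=O(1+LN^{-1/4})$.*

**Proof:** (a) Spread a mass $1/N$ uniformly over the open cap of radius $\theta_0=\min\{s/2,1/(8L)\}$ around each feature. The caps are disjoint, so the resulting density has squared norm $O(1/(N\theta_0^2))$. By the Funk–Hecke formula, its coefficient vector of degree $\ell$ is $u_\ell$ times the mean of $P_\ell(\cos\theta)$ over a cap. For $\ell<4L$ this mean is at least $1/2$, because $P_\ell(\cos\theta)\ge1-\ell\theta$. Hence $(2\ell+1)b_\ell=O(1/(N\theta_0^2))$.

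(b) The number $\sqrt{b_\ell}$ is the length of the average of the independent unit vectors $\Phi_\ell(X_i)/\sqrt{2\ell+1}$. Their expectation has length at most $\|\rho\|/\sqrt{2\ell+1}$. The distance from the average to this expectation has mean at most $N^{-1/2}$. By McDiarmid's inequality, it exceeds its mean by $t$ with probability at most $e^{-Nt^2/2}$. A union bound over $\ell<4L$ gives the claim.

(c) Only $O(1+\theta^2/\epsilon^2)$ features lie within angle $\theta$ of $\pm X_i$. Thus, apart from $O(1)$ exceptions, the $n$-th closest lies at angle $\Omega(\epsilon\sqrt n)$ from this pair. Bernstein's inequality $|P_\ell(\cos\theta)|\le(\ell\sin\theta)^{-1/2}$ now gives $b_\ell=O(N^{-1}+(\ell\epsilon)^{-1/2}N^{-1/4})$. Multiplying by $\ell<4L$ gives the claim. □

## 3. Proof of the lower bound for branch-and-bound

A *cell* is a product $\omega_R\times\omega_C$ of sub-cubes of $\Omega_R$ and $\Omega_C$. Its *termwise bound* is

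$$\frac1N{\sum_i}^{*}\ \min_{(\mathbf r,\mathbf C)\in\omega_R\times\omega_C}v_{\mathbf C}(\mathsf R(\mathbf r)X_i).\tag{4}$$

This is the best lower bound obtainable by bounding each residual separately. A *termwise certificate* is a cover of $\Omega_R\times\Omega_C$ by cells whose termwise bounds are at least $f^*-\epsilon$.

The bounds in [1, 2] subtract an uncertainty angle from each residual, so they never exceed (4). At termination, every remaining or discarded branch has a bound of at least $f^*-\epsilon$. The products of the outer leaves with the leaves of their inner lower-bound searches therefore form a termwise certificate. This holds for the baseline, deterministic annealing and probabilistic annealing algorithms alike.

**Theorem 1 (size of termwise certificates):** *Suppose that $f^*>\epsilon$ and that every ray starting in $\Omega_C$ passes within distance $h$ of a model point. Then every termwise certificate has $\Omega(h^{-6})$ cells. Moreover, for every sufficiently small $\epsilon$ there is an input with $\gamma=1/3$, $N,M=\Theta(\epsilon^{-2})$ and $B=O(1)$ on which $\Omega(\epsilon^{-6})$ cells are required for every $k\ge N/2$.*

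**Proof:** We may assume that $h$ is smaller than a suitable constant. Consider a cell with centre $(\mathbf r_0,\mathbf C_0)$ and any feature $X_i$. The ray from $\mathbf C_0$ in direction $\mathsf R(\mathbf r_0)X_i$ contains a point $Z$ within $h$ of some $Y\in\mathcal Y$. By (1), $Z\ne\mathbf C_0$.

The residual of $X_i$ can be made zero in two ways. The first is to translate the camera by $Y-Z$. The second is to rotate it by an angle of at most $\arcsin(h/\gamma)$. The axis-angle map is a local diffeomorphism on the ball $|\mathbf r|<2\pi$, which contains the compact set $\Omega_R$, so this rotation requires a change of only $O(h)$ in $\mathbf r_0$.

It follows that (4) vanishes if either cube has side greater than a sufficiently large multiple of $h$. As $f^*-\epsilon>0$, each cell of a certificate has volume $O(h^6)$. This proves the first assertion.

For the second, let $\Omega_C=[-\frac12,\frac12]^3$ and $s=16\epsilon$. Take as features a maximal $s$-separated subset of $S^2$. Then $N=\Theta(\epsilon^{-2})$, and $B=O(1)$ by Lemma 1(a). Take as model a maximal $h$-separated subset of the sphere of radius 2 about the origin, with $h/s$ a constant large enough that $M\le N/4$. Both (1) and the ray condition hold.

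An open cap of radius $s/2$ contains at most one feature. At any pose, therefore, at most $M$ residuals are below $s/2$. At least $N/4$ of the retained residuals are then at least $s/2$, so $f^*\ge s/8>\epsilon$. □

## 4. Proof of decorrelation

We now turn to the new algorithm. In this section, the cost is expressed through correlations that depend linearly on functions of a view. These correlations are shown to have little energy at high frequencies, which allows many of them to be added together and still be read individually.

By (1), there is a grid $\mathcal C\subset\Omega_C$ of $T=O(L^3)$ centres such that every view is uniformly within $1/L$ of a view from $\mathcal C$.

Fix a quadrature rule on $S^2$ with $O(L^2)$ nodes $p$ and positive weights $\mu_p$, exact up to degree $8L$. Fejér's rule in latitude combined with equally spaced longitudes is one such rule. We assume given numbers $\tilde v_{\mathbf C}(p)\in[0,\pi]$ with

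$$|\tilde v_{\mathbf C}(p)-v_{\mathbf C}(p)|\le1/L\qquad(\mathbf C\in\mathcal C).\tag{5}$$

They are computed in Section 6.

For $1\le m\le L$, let $K_m(\cos\theta)$ be the Jackson kernel $(\sin(m\theta/2)/\sin(\theta/2))^6$, normalised to have integral 1 over the sphere. It is a nonnegative polynomial of degree $3(m-1)$ in $\cos\theta$. Before normalisation, it is at most $\min\{m,\pi/\theta\}^6$, and it is $\Omega(m^6)$ for $\theta\le1/m$. Its mass is thus $\Omega(m^4)$ and its second moment is $O(m^2)$. Exactness of the rule and the inequality $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ give, for every $x\in S^2$,

$$\sum_p\mu_pK_m(x\cdot p)=1,\qquad\sum_p\mu_pK_m(x\cdot p)\,\angle(x,p)^2=O(m^{-2}).\tag{6}$$

For thresholds $t\in[0,\pi]$ that are multiples of $\pi/L$, define

$$g(\mathsf R,\mathbf C,t)=\frac1N\sum_{i,p}\mu_pK_L(p\cdot\mathsf RX_i)\min\{\tilde v_{\mathbf C}(p),t\}-\Big(1-\frac kN\Big)t.\tag{7}$$

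Extend $g$ to other thresholds by linear interpolation. It is concave and 1-Lipschitz in $t$. Put $g(\mathsf R,\mathbf C)=\max_tg(\mathsf R,\mathbf C,t)$.

**Lemma 2 (smoothing of the cost):** *For all $\mathsf R$ and all $\mathbf C\in\mathcal C$, we have $|g(\mathsf R,\mathbf C)-f(\mathsf R,\mathbf C)|\le\epsilon/8$.*

**Proof:** For any $d_1,\dots,d_N\in[0,\pi]$,

$${\sum_i}^{*}d_i=\max_{t\in[0,\pi]}\Big(\sum_i\min\{d_i,t\}-(N-k)t\Big).$$

Indeed, the bracket never exceeds the left side, and equals it when $t$ is the $k$-th smallest value. After division by $N$, restricting $t$ to multiples of $\pi/L$ changes the maximum by at most $\pi/L$.

By (5), (6) and the Lipschitz property of the view, the sum over $p$ in (7) is within $O(1/L)$ of $\min\{v_{\mathbf C}(\mathsf RX_i),t\}$. The total error is at most $\epsilon/8$ when $c_0$ is large. □

Treating the thresholds one by one would lose a factor of $L$, which is the entire saving. We use a Faber–Schauder expansion instead. For each dyadic interval $I\subset[0,\pi]$ of length at least $2\pi/L$, let $\Lambda_I(s)=\frac12\operatorname{dist}(s,\mathbb R\setminus I)$, and let $\varphi_I$ be the same tent function rescaled to height 1. Add one index $I=0$, with $\Lambda_0(s)=s$ and $\varphi_0(t)=t/\pi$. There are $L$ indices in all.

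As a function of $t$, the value of $\min\{s,t\}$ at the midpoint of $I$ exceeds the mean of its endpoint values by exactly $\Lambda_I(s)$. Successive bisection therefore gives

$$\min\{s,t\}=\sum_I\varphi_I(t)\Lambda_I(s)$$

whenever $s,t\in[0,\pi]$ and $t$ is a multiple of $\pi/L$. Intervals of equal length have disjoint interiors. Hence at most $J+1$ of the functions $\Lambda_I$, or of the functions $\varphi_I$, are nonzero at any point, and

$$\sum_I|\Lambda_I(s)-\Lambda_I(s')|^2\le(J+1)|s-s'|^2.\tag{8}$$

An *item* is a pair $a=(\mathbf C,I)$. Set

$$w_a(p)=\Lambda_I(\tilde v_{\mathbf C}(p)),\qquad\hat w_{a,\ell}=\sum_p\mu_pw_a(p)\Phi_\ell(p).$$

Write $K_L(x\cdot y)=\sum_{\ell<4L}\kappa_\ell\,\Phi_\ell(x)\cdot\Phi_\ell(y)$. Positivity of the kernel gives $|\kappa_\ell|\le\kappa_0=1$. For each *band* $j=0,\dots,J+1$, define

$$F_{a,j}(\mathsf R)=\sum_{2^j\le\ell<2^{j+1}}\kappa_\ell\,\hat w_{a,\ell}\cdot D_\ell(\mathsf R)u_\ell.\tag{9}$$

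Each $F_{a,j}$ has mean zero over $SO(3)$. Substituting into (7), we obtain for all $t\in[0,\pi]$

$$g(\mathsf R,\mathbf C,t)=\sum_I\varphi_I(t)\Big(\hat w_{(\mathbf C,I),0}+\sum_jF_{(\mathbf C,I),j}(\mathsf R)\Big)-\Big(1-\frac kN\Big)t.\tag{10}$$

For a given $t$, this expression has $O(J^2)$ nonzero terms.

**Lemma 3 (energy of a band):** *For every $\mathbf C\in\mathcal C$ and every band $j$,*

$$\sum_I\|F_{(\mathbf C,I),j}\|^2=O(JB\,8^{-j}).\tag{11}$$

**Proof:** Schur orthogonality gives, with $\ell$ ranging over the band,

$$\|F_{a,j}\|^2=\sum_\ell\kappa_\ell^2\,\frac{|\hat w_{a,\ell}|^2|u_\ell|^2}{2\ell+1}\le B\,2^{-j}\sum_\ell|\hat w_{a,\ell}|^2.\tag{12}$$

Let $m=\lceil2^j/3\rceil$ and $q_a(x)=\sum_{p'}\mu_{p'}K_m(x\cdot p')w_a(p')$. The polynomial $q_a$ has degree below $2^j$. The harmonics of degree below $4L$ are orthonormal for the quadrature inner product, and those in the band are orthogonal to $q_a$. Bessel's and Jensen's inequalities yield

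$$\sum_\ell|\hat w_{a,\ell}|^2\le\sum_p\mu_p|w_a(p)-q_a(p)|^2\le\sum_{p,p'}\mu_p\mu_{p'}K_m(p\cdot p')\,|w_a(p)-w_a(p')|^2.$$

Now sum over $I$. By (5) and (8),

$$\sum_I|w_a(p)-w_a(p')|^2\le(J+1)\big(\angle(p,p')+2/L\big)^2.$$

By (6), the total is $O(Jm^{-2})=O(J4^{-j})$. Combining this with (12) proves (11). □

Let $\eta=\epsilon/J^{10}$, and label the items by distinct strings of $\nu=\lceil\log_2(TL)\rceil=O(J)$ bits. Put

$$H_j=\big\lceil c_1J^2TB\,8^{-j}\eta^{-2}\big\rceil.\tag{13}$$

By Lemma 3, the constant $c_1$ can be chosen so that $\sum_a\|F_{a,j}\|^2\le10^{-4}H_j\eta^2/\nu$.

A *sketch* of band $j$ assigns to every item a uniform bucket in $\{1,\dots,H_j\}$ and a uniform rotation $\mathsf Q_a$, all independently. For each bucket $\beta$, it stores the function

$$G_\beta(\mathsf S)=\sum_{a\text{ in }\beta}F_{a,j}(\mathsf Q_a^{-1}\mathsf S).\tag{14}$$

It also stores the $2\nu$ partial sums of (14) obtained by prescribing one bit of the label. Section 6 shows how to build a sketch so that any of these functions can be evaluated in time $\tilde O(1)$ with error at most $\eta/100$.

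**Lemma 4 (interference in a sketch):** *Fix an item $a$ and one of the $2\nu+1$ sums of its bucket. Let $\mathsf S$ be a rotation determined by $\mathsf Q_a$ and by randomness independent of the sketch. The other items contribute more than $\eta/8$ in modulus to this sum at $\mathsf S$ with probability at most $1/(150\nu)$. If $\mathsf S$ is independent of the whole sketch, then $\mathbb E\sum_\beta G_\beta(\mathsf S)^2\le H_j\eta^2$.*

**Proof:** Condition on $\mathsf S$ and on the bucket of $a$. For $a'\ne a$, the rotations $\mathsf Q_{a'}^{-1}\mathsf S$ are independent and uniform. The contributions of these items are therefore independent, with mean zero and variance at most $\|F_{a',j}\|^2/H_j$. Their total variance is at most $10^{-4}\eta^2/\nu$, and Chebyshev's inequality gives the first assertion.

For the second, the cross terms vanish for the same reason, leaving $\sum_a\|F_{a,j}\|^2$. □

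## 5. Proof of optimality

Sketches make individual poses cheap to evaluate, but there are still too many poses to try. We therefore also use the sketches to decide where to branch. A rotation cube is sub-divided only when some band is large on or around it. On the remaining cubes the cost is nearly convex, and can be minimised in polylogarithmic time whatever their size.

We write $F_{a,j}(\mathbf r)$ for $F_{a,j}(\mathsf R(\mathbf r))$, and similarly for $g$. A cube of *level* $n$ is a closed cube of side $2\pi2^{-n}$ in the octree of $\Omega_R$. Note that $\log(1/\eta)=O(J)$.

**Lemma 5 (derivatives of a band):** *Every derivative of $F_{a,j}(\mathbf r)$ of order $d\ge0$ along unit directions has modulus at most $4\pi L\,2^{(j+1)d}$. Moreover, let $\omega$ be a cube of level $j$ and $A=\max_\omega|F_{a,j}|$. On $\omega$, the first derivatives are $O(J^22^j(A+\eta))$ and the second derivatives are $O(J^44^j(A+\eta))$.*

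**Proof:** We have $D_\ell(\mathsf R(\mathbf r))=\exp E_\ell(\mathbf r)$, where $E_\ell(\mathbf r)$ is skew-symmetric, linear in $\mathbf r$, and of operator norm $\ell|\mathbf r|$. Duhamel's formula expresses a derivative of order $d$ as $d!$ integrals over a simplex of volume $1/d!$. Each integrand is a product of orthogonal matrices and $d$ matrices of norm $\ell$. The derivative thus has norm at most $\ell^d$.

Also $\sum_{\ell<4L}|\hat w_{a,\ell}|^2\le\pi^2$ by Bessel's inequality, and $\sum_{\ell<4L}|u_\ell|^2\le(4L)^2$. Applying the Cauchy–Schwarz inequality to (9) proves the first assertion.

Let $q$ be the Taylor polynomial of degree $D$ of $F_{a,j}$ at the centre of $\omega$. The product of $2^{j+1}$ and the radius of $\omega$ is less than 11. For $d\le2$, the derivatives of order $d$ of $F_{a,j}-q$ on $\omega$ are therefore at most

$$4\pi L\,2^{(j+1)d}\,\frac{11^{D+1-d}}{(D+1-d)!}.$$

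This is at most $2^{jd}\eta$ for a suitable $D=O(J)$. In particular, $|q|\le A+\eta$ on $\omega$. By Markov's inequality for polynomials, each partial differentiation multiplies the maximum modulus on $\omega$ by at most $O(D^22^j)$. The remaining assertions follow. □

By (10) and Lemma 5, $g(\cdot,\mathbf C)$ has Lipschitz constant $L^{O(1)}$.

**Lemma 6 (minimisation of a nearly convex function):** *Let $\psi$ be an $L^{O(1)}$-Lipschitz function on a cube of side $O(1)$ in dimension $d\le3$, and let $\xi\ge\eta$. Suppose that $\psi$ is uniformly within $\xi$ of a convex function and can be evaluated with error at most $\xi$. Then $O(J^d)$ evaluations find a point at which $\psi\le\min\psi+O(J^d\xi)$.*

**Proof:** Suppose first that $d=1$, and call the convex function $\chi$. Evaluate $\psi$ at the trisection points $x_1<x_2$ of the current interval. Discard the outer third adjacent to the larger reading, breaking ties arbitrarily.

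If the right third is discarded, then $\chi(x_2)\ge\chi(x_1)-4\xi$. By convexity, $\chi\ge\chi(x_2)-4\xi$ on that third. The other case is symmetric. Each step thus raises the infimum of $\chi$ over the current interval by at most $4\xi$. After $O(J)$ steps, $\psi$ varies by at most $\xi$ on the interval, and any of its points may be returned.

For $d>1$, consider the minimum of $\psi$ over the last $d-1$ coordinates. It is Lipschitz and within $\xi$ of a convex function of the first coordinate. By induction, it can be evaluated, together with a point approximately attaining it, with error $O(J^{d-1}\xi)$. Apply the one-dimensional case. □

**Lemma 7 (evaluation of the cost):** *With probability at least $0.99$, a collection of $O(J)$ independent sketches per band allows $g(\mathbf r,\mathbf C)$ to be evaluated in time $\tilde O(1)$ with error $O(J^3\eta)$, simultaneously for all $\mathbf r\in\Omega_R$ and $\mathbf C\in\mathcal C$.*

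**Proof:** Estimate $F_{a,j}(\mathbf r)$ by the median, over the sketches, of $G_\beta(\mathsf Q_a\mathsf R(\mathbf r))$, where $\beta$ is the bucket of $a$. By Lemma 4 and Hoeffding's inequality, the probability of an error above $\eta$ is exponentially small in the number of sketches.

By Lemma 5, there is a grid of $L^{O(1)}$ points in $\Omega_R$ such that rounding to it changes every $F_{a,j}$ by at most $\eta$. With $O(J)$ sketches, a union bound shows that the estimates for all items, bands and grid points are accurate with probability at least $0.99$. Rounding each query then gives every value $F_{a,j}(\mathbf r)$ to within $2\eta$.

Equation (10) now gives $g(\mathbf r,\mathbf C,t)$ with error $O(J^2\eta)$. This function is concave in $t$, so Lemma 6 gives its maximum with error $O(J^3\eta)$. □

**The algorithm** has three steps.

1. *Probe.* For each band $j$, build one sketch and draw $J^78^j$ independent uniform rotations $\mathsf S$. For each bucket $\beta$ and each $\mathsf S$, form a label by choosing, for every bit, the value whose partial sum at $\mathsf S$ has the larger modulus.
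2. *Branch.* Whenever this label belongs to an item $a=(\mathbf C,I)$, find the at most two vectors $\mathbf r\in\Omega_R$ with $\mathsf R(\mathbf r)=\mathsf Q_a^{-1}\mathsf S$. For the centre $\mathbf C$, mark every level-$j$ cube containing such a vector, together with its ancestors. Also mark its descendants $q$ levels below, for every $q\ge1$ with $4^q\eta\le4|G_\beta(\mathsf S)|$.
3. *Search.* For each $\mathbf C\in\mathcal C$, run the search of Lemma 6 for $g(\cdot,\mathbf C)$ on $\Omega_R$ and on every child of a marked cube. Evaluate $g$ by Lemma 7, using fresh sketches. Among the poses found, return the one with the lowest estimated cost.

**Lemma 8 (detection of a large band):** *Fix an item $a=(\mathbf C,I)$, a band $j$ and a level-$j$ cube $\omega'$ with $A=\max_{\omega'}|F_{a,j}|>\eta$. With probability at least $0.97$, the algorithm marks for $\mathbf C$ the cube $\omega'$, its ancestors, and its descendants $q$ levels below for every $q$ with $4^q\eta<A$.*

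**Proof:** By Lemma 5, $|F_{a,j}|\ge A/2$ on the intersection of $\omega'$ with a ball of radius $\Omega(2^{-j}J^{-2})$ about a maximiser. This set has volume $\Omega(8^{-j}J^{-6})$.

The invariant density in axis-angle coordinates is $(1-\cos|\mathbf r|)/(4\pi^2|\mathbf r|^2)$, which is bounded below by a positive constant on $\Omega_R$. The parametrisation is at most two-to-one there. The corresponding set of rotations therefore also has measure $\Omega(8^{-j}J^{-6})$. With probability $1-e^{-\Omega(J)}\ge0.99$, it contains $\mathsf Q_a^{-1}\mathsf S$ for some probe $\mathsf S$.

Take the first such probe. Its choice depends only on $\mathsf Q_a$ and the probes. By Lemma 4, with probability at least $0.98$ the interference is at most $\eta/8$ in all $2\nu+1$ sums of the bucket $\beta$ of $a$.

In that event, the sums containing $a$ have modulus at least $A/2-\eta/8>3A/8$, while the others have modulus at most $\eta/8$. Even with evaluation errors of $\eta/100$, the label of $a$ is read correctly and the computed value of $4|G_\beta(\mathsf S)|$ is at least $A$. All the stated cubes are then marked. □

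**Theorem 2 (optimality of the returned pose):** *For every input satisfying (1), the algorithm returns a pose of cost at most $f^*+\epsilon$ with probability at least $0.96$.*

**Proof:** Let $(\mathbf r^*,\mathbf C^*)$ minimise $g$ over $\Omega_R\times\mathcal C$, with value $g^*$. Call a cube $\omega$ of level $n$ *rough* if there are an item $a=(\mathbf C^*,I)$, a band $j$ and a level-$j$ cube $\omega'$, containing or contained in $\omega$, such that

$$\max_{\omega'}|F_{a,j}|>4^{\max\{0,\,n-j\}}\eta.\tag{15}$$

Since $j\le J+1$ and $|F_{a,j}|\le4\pi L$, sufficiently small cubes are not rough. Follow a chain of cubes containing $\mathbf r^*$ down from the root, and let $\omega^*$ be the first that is not rough. This cube does not depend on the random choices.

We first show that $\omega^*$ is searched. This is automatic if it is the root. Otherwise its parent is rough, and we fix one triple $(a,j,\omega')$ witnessing (15) for the parent. Lemma 8 applied to this triple shows that the parent is marked for $\mathbf C^*$ with probability at least $0.97$.

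We next show that $g(\cdot,\mathbf C^*)$ is nearly convex on $\omega^*$. Let $n$ be the level of $\omega^*$, and consider any item $a=(\mathbf C^*,I)$.

- If $j\ge n$, the failure of (15) gives $|F_{a,j}|\le\eta$ throughout $\omega^*$.
- If $j<n$, it gives $|F_{a,j}|\le4^{n-j}\eta$ on the level-$j$ ancestor of $\omega^*$. By Lemma 5, the second derivatives there are $O(J^44^n\eta)$. As $\omega^*$ has diameter $O(2^{-n})$, the function $F_{a,j}$ is within $O(J^4\eta)$ of an affine function on $\omega^*$.

By (10), $g(\cdot,\mathbf C^*,t)$ is within $O(J^6\eta)$ of an affine function on $\omega^*$, uniformly in $t$. Its maximum over $t$ is therefore within $O(J^6\eta)$ of a convex function.

Suppose that $\omega^*$ is searched and that the event of Lemma 7 holds, which together have probability at least $0.96$. By Lemma 6, the search on $\omega^*$ finds a pose with $g\le g^*+O(J^9\eta)$. The costs of all poses found, including those from rough cubes, are estimated with error $O(J^3\eta)$. The returned pose hence satisfies $g\le g^*+O(J^9\eta)\le g^*+\epsilon/2$ when $c_0$ is large.

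Finally, Lemma 2 and the choice of $\mathcal C$ give $g^*\le f^*+1/L+\epsilon/8$. A second use of Lemma 2 bounds the cost of the returned pose by $f^*+1/L+3\epsilon/4\le f^*+\epsilon$. □

## 6. Proof of complexity

It remains to compute the views, build the sketches and count the marked cubes. We use two published fast transforms, for bandwidths $\lambda\le4L$.

- **Spherical transform [14].** Given $n$ points $y_i\in S^2$ with weights $z_i$, all the vectors $\sum_iz_i\Phi_\ell(y_i)$ with $\ell<\lambda$ can be computed in time $\tilde O(n+\lambda^2)$.
- **Rotational transform [15].** Given its coefficients, a linear combination of the entries of the matrices $D_\ell(\mathsf S)$ with $\ell<\lambda$ can be preprocessed in time $\tilde O(\lambda^3)$. It can then be evaluated at any $\mathsf S$ in time $\tilde O(1)$, by local interpolation on an oversampled Euler-angle grid.

Both rest on nonequispaced FFTs, whose cost is polylogarithmic in the inverse precision. The stated times therefore allow an error of any fixed negative power of $L$, relative to the sum of the moduli of the input weights or coefficients. These sums are $L^{O(1)}$ in all our applications, so the accuracy $\eta/100$ is available.

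**Lemma 9 (computation of the views):** *Numbers satisfying (5) can be computed for all centres $\mathbf C\in\mathcal C$ and all nodes $p$ in time $\tilde O(M+L^5)$.*

**Proof:** By (1), displacing model points and centres by $O(\sigma)$ changes every angle by $O(\sigma/\gamma)$. Take $\sigma$ to be a sufficiently small multiple of $\gamma/L$. Round the model to a lattice of spacing $\sigma$ and remove duplicates, which leaves $O(L^3)$ points.

Fix a node $p$ and use coordinates in which $p$ is vertical. Round the model and the centres to $\sigma\mathbb Z^3$ in these coordinates. In each of the $O(L)$ occupied horizontal planes, build nearest-point and farthest-point Voronoi diagrams of the model points, with point location structures. This takes time $\tilde O(L^3)$ in total.

The rounded centres lie on $O(L^2)$ vertical lines. For one such line and each occupied height $z$, query the least and the greatest horizontal distance $d$ to a model point at that height. This gives $O(L)$ points $(d,z)$ in the half-plane $d\ge0$.

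Seen from a centre at height $z_0$ on the line, a model point makes with $p$ the angle between $(d,z-z_0)$ and $(0,1)$. For fixed $z$ this angle is monotone in $d$, so the minimum over the model is attained at one of the points just computed. Once their convex hull is built, the minimum for each $z_0$ is found by a tangent query from $(0,z_0)$ in time $O(\log L)$.

Each line thus costs $\tilde O(L)$, and each of the $O(L^2)$ nodes costs $\tilde O(L^3)$. □

**Theorem 3 (complexity of globally optimal registration):** *For every input satisfying (1), every $k\le N$ and all $\epsilon,\delta\in(0,1)$, a pose of cost at most $f^*+\epsilon$ can be found with probability at least $1-\delta$ in time*

$$\tilde O\big((N+M+B\epsilon^{-5})\log(2/\delta)\big).\tag{16}$$

**Proof:** One spherical transform gives all the vectors $u_\ell$ in time $\tilde O(N+L^2)$. It also gives an upper bound on $B$ that is tight up to a constant factor, which suffices in (13). The views are computed by Lemma 9.

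For each centre and node, at most $J+1$ of the values $w_a(p)$ are nonzero. All these values, and the constants $\hat w_{a,0}$, can therefore be listed in time $\tilde O(TL^2)$.

Consider a sketch of band $j$. By (9) and (14),

$$G_\beta(\mathsf S)=\sum_{2^j\le\ell<2^{j+1}}\kappa_\ell\Big(\sum_{a\text{ in }\beta}\sum_p\mu_pw_a(p)\,\Phi_\ell(\mathsf Q_ap)\Big)\cdot D_\ell(\mathsf S)u_\ell.\tag{17}$$

The bracket is a single spherical transform of the superimposed, rotated point masses of the bucket. The coefficients of (17) are then formed, and preprocessed by the rotational transform, in time $\tilde O(8^j)$. The $2\nu$ partial sums are treated in the same way. There are $\tilde O(TL^2)$ nonzero masses over all buckets, so by (13) the sketch costs

$$\tilde O(TL^2+8^jH_j)=\tilde O(L^3+TBL^2).\tag{18}$$

The algorithm builds $O(J^2)$ sketches. Evaluating the $J^78^j$ probes in each of the $H_j$ buckets also takes time within (18).

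One probe in one bucket marks

$$O\big(J+(|G_\beta(\mathsf S)|/\eta)^{3/2}\big)=O\big(J+G_\beta(\mathsf S)^2/\eta^2\big)$$

cubes. By the second assertion of Lemma 4, the expected number of marks from band $j$ is $O(J^88^jH_j)$. This is again within (18). Each search takes time $\tilde O(1)$, by Lemmas 6 and 7.

As $T=O(L^3)$, the expected total time is $\tilde O(N+M+BL^5)$. Stop any run that exceeds 100 times this bound. By Markov's inequality and Theorem 2, a run still succeeds with probability at least $0.95$.

Perform $O(\log(2/\delta))$ independent runs. Evaluate (2) at each returned pose in time $\tilde O(N+M)$, using the spherical Voronoi diagram of the projected model, and keep the best. □

**Theorem 4 (complexity for well-spread features):** *Under (1), and for a fixed failure probability, the running time (16) is:*

*(a) $\tilde O(M+\epsilon^{-5})$, if there are $N=\Theta(\epsilon^{-2})$ features at pairwise angles $\Omega(\epsilon)$;*

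*(b) $\tilde O(N+M+\epsilon^{-5})$ with probability at least $1-\epsilon$ over the features, if there are $N\ge1/\epsilon$ features drawn independently from a fixed square-integrable density;*

*(c) $\tilde O(M+\epsilon^{-6}N^{-1/4})$, for any $N$ features at pairwise angles at least $\epsilon$.*

*In each case the model is otherwise arbitrary and may depend on the features.*

**Proof:** Substitute the corresponding part of Lemma 1 into (16), noting that $B$ does not involve the model. In (c), separation forces $N=O(\epsilon^{-2})$, so the terms $N$ and $\epsilon^{-5}$ are absorbed. □

The inputs constructed in Theorem 1 fall under case (a). They have $n=\Theta(\epsilon^{-2})$ points, and are solved in time $\tilde O(n^{5/2})$, whereas the algorithms of [1] require $\Omega(n^3)$ cells.

Unlike BnB, the new algorithm may fail with a small probability and produces no deterministic certificate. Its logarithmic factors are large, and we make no claim about practical speed. It gives no saving when $B$ is of order $1/\epsilon$, as happens for a bounded number of features. We leave open whether that case admits an exponent below 6, and whether 5 is optimal when $B$ is bounded.
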